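# Which Prefix Quantifiers Make Reasoning in LTLf+ Expensive?

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic LTLf+ specifies infinite traces by requiring LTLf formulas to hold on some, all, infinitely many, or almost all prefixes. It is as expressive as LTL, yet reasoning in it is EXPSPACE-complete rather than PSPACE-complete. We ask which ways of quantifying over prefixes cause this gap, admitting as a quantifier any ω-regular condition on the truth values of LTLf formulas along the prefixes. We prove two dichotomies. First, for every such quantifier, the worst-case size of nondeterministic Büchi automata is single-exponential if the quantifier satisfies a decidable condition that we call *tolerance*, and double-exponential otherwise. Second, if a quantifier is monotone, or counts prefixes up to a threshold, then adding it to the positive combinations of guarantee and recurrence formulas leaves satisfiability PSPACE-complete if it is *weakly tolerant*, and makes it EXPSPACE-complete otherwise. The two boundaries differ. Checking that every trace of a system has *at least one* prefix satisfying an LTLf formula is known to be EXPSPACE-complete. We show that checking for *exactly one* is PSPACE-complete, although this property and its negation can each require double-exponential Büchi automata.

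## Introduction

*Model checking* asks whether all computations of a system satisfy a specification. For Linear Temporal Logic (LTL), the standard solution translates the negated specification into a nondeterministic Büchi automaton (NBA) of exponential size, and searches its product with the system (Vardi and Wolper 1986). This takes polynomial space, which is optimal (Sistla and Clarke 1985). Satisfiability is handled in the same way.

In AI, specifications are often written in LTLf, the variant of LTL on finite traces (De Giacomo and Vardi 2013). Following the safety-progress hierarchy of Manna and Pnueli (1990), Aminof et al. (2024) lift LTLf to infinite traces by four *prefix quantifiers*. These say that an LTLf formula holds on some prefix ($\exists$, guarantee), on all prefixes ($\forall$, safety), on infinitely many ($\forall\exists$, recurrence), or on almost all ($\exists\forall$, persistence). The resulting logic LTLf+ has the expressive power and the synthesis complexity of LTL, and its synthesis algorithm determinizes only automata on finite traces.

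Reasoning, however, becomes harder. Satisfiability and model checking for LTLf+ are EXPSPACE-complete, and already $\forall\Phi$ can require double-exponential NBAs (Bansal et al. 2023; Aminof et al. 2024). Since LTLf satisfiability is in PSPACE, the extra cost comes from the quantifiers. Moreover, the four quantifiers are not the only natural ones. One may wish to say that a task is completed exactly once, or that one task is completed right after another infinitely often.

*Which ways of quantifying over prefixes cost an exponential, and which come for free?*

We treat every ω-regular set of sequences of truth values as a prefix quantifier, and find that the answer depends on how it reacts to local changes. Roughly, a quantifier is *tolerant* if an accepted sequence stays accepted when one block in the middle of a long repetition is overwritten. It is *weakly tolerant* if this holds when the overwriting is repeated many times.

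We show that tolerance determines the size of NBAs for all ω-regular quantifiers (Theorems 1 and 2). A tolerant quantifier has single-exponential NBAs, and even a linear translation into LTL with auxiliary atoms, so LTL tools apply to it. Every other quantifier requires double-exponential NBAs.

We then show that weak tolerance determines the complexity of satisfiability, in the presence of $\exists$ and $\forall\exists$, for two classes that both contain the original four quantifiers: the monotone quantifiers and the threshold-counting quantifiers (Theorem 3). The hardness half holds for all ω-regular quantifiers.

For monotone quantifiers the two conditions coincide, so searching an NBA is optimal. For counting quantifiers they differ, and we give an algorithm, based on linear algebra, that uses polynomial space even where storing one NBA state would take exponential space. In particular, "exactly once" is exponentially easier to model check than "at least once" (Corollary 4).

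## Preliminaries

Let $[k]=\{1,\dots,k\}$. Positions start at $0$, and $w[i,j)$ is the factor $w_i\cdots w_{j-1}$.

**Traces and LTLf.** A trace is a non-empty sequence over $\Sigma=2^{AP}$. LTLf formulas are built from atoms by $\neg$, $\wedge$, $\mathsf X$ (strong next) and $\mathsf U$, and are evaluated at the first position of a finite trace. We use the usual abbreviations, including $\mathsf F$, $\mathsf G$ and $\mathit{last}=\neg\mathsf X\,\mathit{true}$. The size of a formula is that of its syntax tree. LTLf satisfiability is PSPACE-complete (De Giacomo and Vardi 2013), already for a fixed $AP$. Our upper bounds allow $AP$ to be part of the input. Our lower bounds use a fixed $AP$ that depends only on the quantifier.

**Systems and automata.** A *system* is a finite nondeterministic transition system with edges labeled by $\Sigma$. It generates the traces that label its infinite paths from initial states. An NBA also has accepting states, which a path must visit infinitely often. Its size is its number of states.

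**The syntactic preorder.** Let $Q\subseteq\Gamma^\omega$ be ω-regular. A *context* is a map of the form $C[x]=uxzv^\omega$ (a *finite* context) or $C[x]=u(xz)^\omega$ (a *periodic* context), where $u,z\in\Gamma^*$ and $v\in\Gamma^+$. For $x,x'\in\Gamma^+$, write $x\preceq x'$ if $C[x]\in Q$ implies $C[x']\in Q$ for every context $C$. This preorder is compatible with concatenation. Write $x\sim x'$ if $x\preceq x'\preceq x$, and call $e$ *idempotent* if $ee\sim e$.

The congruence $\sim$ has finite index and is computable from an NBA for $Q$. For any two of its classes $K,L$, the set $KL^\omega$ is contained in $Q$ or disjoint from it (Arnold 1985). We need the following standard consequence.

**Lemma 1.** *If $x_i\preceq x'_i$ for all $i$, and $x_0x_1\cdots\in Q$, then $x'_0x'_1\cdots\in Q$.*

*Proof.* By Ramsey's theorem we can group the factors of both products at the same indices so that, in each product, all groups after the first are equivalent. Let $s,f$ and $s',f'$ be the first two groups of the respective products. Then $sf^\omega\in Q$, $s\preceq s'$ and $f\preceq f'$. So $s'f^\omega\in Q$, then $s'f'^\omega\in Q$, and hence the second product is in $Q$. ∎

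## Prefix Quantifiers

**Syntax and semantics.** A *prefix quantifier* of arity $k$ is an ω-regular set $Q\subseteq\Gamma^\omega$, where $\Gamma=2^{[k]}$. Let $\bar\Phi=(\Phi_1,\dots,\Phi_k)$ be LTLf formulas. The *verdict* of a finite trace $w$ is $\{j: w\models\Phi_j\}\in\Gamma$. The *verdict sequence* of an infinite trace lists the verdicts of its non-empty prefixes in order. The trace satisfies $Q(\bar\Phi)$ if this sequence is in $Q$.

For $k=1$ we write $\Gamma=\{0,1\}$. Thus $\forall=\{1^\omega\}$ and $\forall\exists=(0^*1)^\omega$. Let $\exists^{=1}=0^*10^\omega$, and let $\exists^{\ne1}$ be its complement.

For a finite set $\mathcal Q$ of prefix quantifiers, the logic LTLf+$[\mathcal Q]$ is given by

$$\Psi::=\exists\Phi\mid\forall\exists\Phi\mid Q(\bar\Phi)\mid\Psi\wedge\Psi\mid\Psi\vee\Psi\qquad(Q\in\mathcal Q).$$

Taking $\mathcal Q=\{\forall,\exists\forall\}$ gives LTLf+ in positive normal form. Quantifiers are fixed throughout, and hidden constants may depend on them.

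**Two classes of quantifiers.** A quantifier is *monotone* if it is closed under replacing letters by supersets.

For $t\ge1$, the *$t$-profile* of a sequence assigns to each $\gamma\in\Gamma$ a value in $\{0,\dots,t,\infty\}$: the number of occurrences of $\gamma$, with finite numbers above $t$ replaced by $t$. A quantifier is *counting* if, for some threshold $t$, membership depends only on the $t$-profile.

The four quantifiers of LTLf+ lie in both classes. The quantifiers $\exists^{=1}$ and $\exists^{\neq1}$ are counting. "Some prefix of even length" and "infinitely often $\Phi_2$ right after $\Phi_1$" are monotone.

**Definition 1.** A *perturbation* is a pair $(e,y)$ of words in $\Gamma^+$ of equal length, with $e$ idempotent. The quantifier $Q$ is *tolerant* if $e\preceq eye$ for every perturbation. It is *weakly tolerant* if $e\preceq eye$ for every perturbation such that $eye$ is idempotent.

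Since $e\sim eee$, the inequality says that overwriting the middle copy of $e$ does no harm. Both conditions are decidable, because the pairs of classes of equally long words form a finite semigroup generated by the pairs of letters.

**Example 1.** The quantifiers $\exists$ and $\forall\exists$ are tolerant, since $eye$ contains a $1$ whenever $e$ does. The perturbation $(1,0)$ shows that $\forall$ and $\exists\forall$ are not weakly tolerant. The perturbation $(0,1)$ shows that neither $\exists^{=1}$ nor $\exists^{\ne1}$ is tolerant.

However, $\exists^{\ne1}$ is weakly tolerant. An idempotent $eye$ either contains no $1$, and then $e\sim eye$, or contains at least two, and then it is accepted in every context.

**Lemma 2.** *Let $Q$ be weakly tolerant.*

1. *If $Q$ is monotone, then $Q$ is tolerant.*
2. *If $Q$ is counting with threshold $t$, then changing a finite entry of an accepted profile to $t$ or to $\infty$ gives an accepted profile.*

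*Proof.* (1) Let $(e,y)$ be a perturbation, and let $o=\emptyset^{|e|}$. Choose $r\ge1$ such that $g=(eoe)^r$ is idempotent. Then $(e^{3r},g)$ is a perturbation and $e^{3r}ge^{3r}\sim g$, so $e\preceq g$. By monotonicity, $g\preceq eye\,e^{3r-3}\sim eye$.

(2) Let the entry of $\gamma$ be finite, and pick a letter $\beta$ with entry $\infty$. For $e=\beta^t$ and $y=\gamma^t$, both $e$ and $eye$ are idempotent. The profile is realized by some sequence $u(ez)^\omega$. Hence $u\,eye\,z(ez)^\omega$ and $u(eyez)^\omega$ are accepted, and they have the two required profiles. ∎

## Büchi Automata

Fix $\bar\Phi$ of total size $n$. A *type* is a set of its subformulas. Let $\mathrm{tp}(w)$ be the set of subformulas satisfied by $w$, with $\mathrm{tp}(\varepsilon)=\emptyset$.

For a letter $a$ and a type $s$, define the type $\delta_a(s)$ by induction on subformulas. Atoms are read from $a$, and Boolean connectives are evaluated as usual. The formula $\mathsf X\psi$ is included iff $\psi\in s$. The formula $\psi_1\mathsf U\psi_2$ is included iff $\psi_2$ is included, or $\psi_1$ is included and $\psi_1\mathsf U\psi_2\in s$.

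Put $\delta_{a_1\cdots a_m}=\delta_{a_1}\circ\cdots\circ\delta_{a_m}$ and $\mathrm{out}(s)=\{j:\Phi_j\in s\}$. Then $\mathrm{tp}(ww')=\delta_w(\mathrm{tp}(w'))$, and the verdict of $w$ is $\mathrm{out}(\delta_w(\emptyset))$.

An automaton that stores the table $\mathrm{out}\circ\delta_w$ can update it and output each verdict. Composing it with an NBA for $Q$ gives, for every $Q$, an NBA for $Q(\bar\Phi)$ of size $2^{2^{O(n)}}$.

### Tolerant quantifiers

For tolerant $Q$, it suffices to store a constant number of entries of this table. The reason is that few verdicts need checking (see the supplement).

**Lemma 3.** *If $Q$ is tolerant, there is a constant $c$ such that every $x\in\Gamma^+$ has a set of at most $c$ positions, called a certificate, with the following property: $x\preceq x'$ whenever $|x'|=|x|$ and $x'$ agrees with $x$ on these positions.*

We build the NBA in three steps.

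**Step 1.** Build a transducer whose states are the sets $K$ of at most $3c$ pairs $(s,\gamma)$, where $s$ is a type and $\gamma\in\Gamma$. A state is initial if $\mathrm{out}(s)=\gamma$ for all its pairs. There is a transition from $K$ to $K'$ on $a$ if

$$(\delta_a(s),\gamma)\in K\quad\text{for all }(s,\gamma)\in K'.$$

This transition may output the symbol "?", or any $\gamma$ with $(\emptyset,\gamma)\in K'$.

**Step 2.** Let $Q^?$ be the set of sequences over $\Gamma\cup\{?\}$ that belong to $Q$ however the question marks are filled in. Its complement is the image of the complement of $Q$ under the substitution $\gamma\mapsto\{\gamma,?\}$. So $Q^?$ has an NBA, which does not depend on $\bar\Phi$.

**Step 3.** Let $\mathcal A$ be the product in which this NBA reads the output of the transducer.

**Proposition 1.** *If $Q$ is tolerant, then $\mathcal A$ accepts exactly the models of $Q(\bar\Phi)$.*

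*Proof.* By induction, after the transducer has read $w$, every pair $(s,\gamma)$ in its state satisfies $\mathrm{out}(\delta_w(s))=\gamma$. So every output other than "?" is the correct verdict, and every accepted trace is a model.

Conversely, let $\tau$ have verdict sequence $\alpha\in Q$. For $i<j$, fix a certificate $P_{i,j}\subseteq\{i,\dots,j-1\}$ for $\alpha[i,j)$. Color $(i,j)$ by the pair

$$\big(\delta_{\tau[i,j)},\ \{\mathrm{tp}(\tau[i,p+1)):p\in P_{i,j}\}\big).$$

By Ramsey's theorem there are $0<i_1<i_2<\cdots$ all of whose pairs have one color $(f,W)$. Put $i_0=0$, $P_r=P_{i_r,i_{r+1}}$ and $P=\bigcup_r P_r$. By Lemmas 1 and 3, the sequence that agrees with $\alpha$ on $P$ and is "?" elsewhere lies in $Q^?$. We show that the transducer can output it. Let

$$W_i=\{\mathrm{tp}(\tau[i,p+1)):p\in P,\ p+1\ge i\},$$
$$K_i=\{(s,\mathrm{out}(\delta_{\tau[0,i)}(s))):s\in W_i\}.$$

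Given $i$, let $r\geq 0$ be least with $i\le i_{r+1}$. The sets $P_{r'}$ with $r'<r$ contribute nothing to $W_i$. The sets $P_r$ and $P_{r+1}$ contribute at most $c$ types each. All later positions contribute types in $\delta_{\tau[i,i_{r+1})}(f(W))$, which has at most $c$ elements. Hence $|K_i|\le3c$.

The state $K_0$ is initial, and $\delta_{\tau_i}(W_{i+1})\subseteq W_i$, so $K_0K_1\cdots$ is a run. For $p\in P$ we have $(\emptyset,\alpha_p)\in K_{p+1}$, so this run can produce the required output. ∎

**Theorem 1.** *If $Q$ is tolerant, then every formula $Q(\bar\Phi)$ of size $n$ has an NBA of size $2^{O(n)}$. Moreover, its models are the projections of the models of an LTL formula of size $O(n)$ with auxiliary atoms.*

*Proof.* A state of $\mathcal A$ consists of $O(n)$ bits. Use one auxiliary atom for each bit. An equation $s'=\delta_a(s)$ is a conjunction of at most $n$ equivalences of constant size, and a transition involves constantly many such equations. So an LTL formula of size $O(n)$ can say that the auxiliary atoms spell an accepting run. ∎

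### All other quantifiers

The construction extends to no other quantifier, and there is no intermediate behavior.

**Theorem 2.** *If $Q$ is not tolerant, then for every $m\geq1$ there is a formula $Q(\bar\Phi)$ of size $O(m^2)$ all of whose NBAs have size $2^{\Omega(2^m)}$.*

Intuitively, a trace lists two sets of $m$-bit addresses, and each common address overwrites one copy of $e$ by $y$. Failure of tolerance tells us how $Q$ reacts to zero overwrites and to one, but nothing about two or more. This is the promise of the *unique disjointness* problem from communication complexity. The proof is given in the supplement.

## Reasoning

The *satisfiability problem* asks whether a given formula has a model. *Satisfiability in a system* asks whether a given system generates a model. Model checking $\Psi$ is the complement of the latter problem for $\neg\Psi$, and $\neg Q(\bar\Phi)$ is expressed by the complement of $Q$.

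**Theorem 3.** *Let $\mathcal Q$ be a finite set of prefix quantifiers. The following holds for satisfiability of* LTLf+$[\mathcal Q]$*, with or without a system.*

1. *If some member of $\mathcal Q$ is not weakly tolerant, the problem is EXPSPACE-complete.*
2. *If each member is tolerant, or is counting and weakly tolerant, the problem is PSPACE-complete.*

*In particular, if each member is monotone or counting, then the problem is PSPACE-complete when all members are weakly tolerant, and EXPSPACE-complete otherwise.*

The last sentence follows from items 1 and 2 by Lemma 2(1). EXPSPACE-hardness is proved in the supplement, for formulas of the form $Q(\bar\Phi)\wedge\forall\exists\Phi'$. PSPACE-hardness holds already for $\exists\Phi$.

For the upper bounds, we enumerate the sets of quantified subformulas whose truth makes the given positive combination true. This reduces the problem to conjunctions. Searching the product of the system with the double-exponential NBAs on the fly, and applying Savitch's theorem, gives EXPSPACE. It remains to prove the PSPACE bound.

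### A polynomial-space algorithm

Consider a conjunction of size $n$ with quantifiers as in item 2. By Theorem 2, we cannot afford NBAs for all conjuncts.

**Step 1.** Combine the system and the NBAs of the tolerant conjuncts into one NBA $\mathcal B$. Its states have polynomially many bits, and its transitions can be checked in polynomial time. Let $Q_1(\bar\Phi^1),\dots,Q_r(\bar\Phi^r)$ be the other conjuncts.

For $u,v\in\Sigma^+$, let $b(u,v)$ be the number of runs of $\mathcal B$ on $uv$ that start in an initial state and are in the same accepting state after $u$ and after $uv$. The instance is satisfiable iff there are $u,v$ such that $b(u,v)>0$ and $uv^\omega$ satisfies every $Q_i(\bar\Phi^i)$. Indeed, take an accepting lasso in the product of $\mathcal B$ with any NBA for these conjuncts, and start its loop at an accepting state of $\mathcal B$.

**Step 2.** Express the profile of $uv^\omega$ by finitely many counts. We use a standard stuttering property (cf. Kučera and Strejček 2005), which the supplement proves in the form needed here.

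**Lemma 4.** *For formulas of size at most $n$, we have $\mathrm{tp}(v^jz)=\mathrm{tp}(v^nz)$ for all $v\in\Sigma^+$, $z\in\Sigma^*$ and $j\ge n$.*

Fix one remaining conjunct $Q(\bar\Phi)$, with threshold $t$. Let $\xi_\gamma$ be the number of non-empty prefixes of $uv^n$ with verdict $\gamma$. Let $\eta_\gamma$ be the number of non-empty prefixes $z$ of $v$ such that $uv^nz$ has verdict $\gamma$. By Lemma 4, the verdict $\gamma$ occurs infinitely often on $uv^\omega$ if $\eta_\gamma>0$, and exactly $\xi_\gamma$ times otherwise.

**Step 3.** Replace the quantifier by a polynomial. Let $D$ be the finite set of profiles of sequences outside $Q$, and define

$$P_Q=\prod_{d\in D}\Big(\sum_{\gamma:\,d_\gamma\ne\infty}\eta_\gamma+\sum_{\gamma:\,d_\gamma<t}(\xi_\gamma-d_\gamma)^2\Big).$$

**Proposition 2.** *If $Q$ is counting and weakly tolerant, then $P_Q\ge0$, and $P_Q>0$ iff $uv^\omega\models Q(\bar\Phi)$.*

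*Proof.* Every summand is non-negative. Let $d'$ be the profile of the verdict sequence of $uv^\omega$. If $d'\in D$, its factor vanishes.

Conversely, suppose that the factor of some $d\in D$ vanishes. Then $d'_\gamma$ is finite whenever $d_\gamma$ is, and $d'_\gamma=d_\gamma$ whenever $d_\gamma<t$. So $d$ arises from $d'$ by changing finite entries to $t$ or $\infty$. By Lemma 2(2), $d'$ cannot be accepted. ∎

Hence the instance is satisfiable iff the non-negative function

$$f(u,v)=b(u,v)\cdot P_{Q_1}\cdots P_{Q_r}$$

is not identically zero, where each polynomial is evaluated on the counts of its own conjunct.

**Step 4.** Test $f$ for zeroness. Types are determined from right to left, so each of $\xi_\gamma$ and $\eta_\gamma$ counts the runs of a finite automaton of exponential size. Sums and products of such counts are computed by weighted automata, whose zeroness is a question of linear algebra. The supplement derives the following.

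**Proposition 3.** *Whether $f$ is identically zero can be decided in polynomial space.*

This proves Theorem 3. For single quantifiers we obtain:

**Corollary 4.** *Model checking is PSPACE-complete for each of the forms $\forall\Phi$, $\exists\forall\Phi$ and $\exists^{=1}\Phi$. It is EXPSPACE-complete for each of the forms $\exists\Phi$ and $\forall\exists\Phi$. Nevertheless, both $\exists^{=1}\Phi$ and its negation require double-exponential NBAs in the worst case.*

*Proof.* The upper bounds follow by applying Theorem 3 and Example 1 to the negations. The last claim is an instance of Theorem 2.

For hardness, take the system that generates all traces. Each of $\forall\neg\Phi$, $\exists\forall\neg\mathsf F\Phi$ and $\exists^{=1}(\mathit{last}\vee\mathsf X\Phi)$ is valid iff $\Phi$ is unsatisfiable. The supplement shows that satisfiability is EXPSPACE-hard for $\forall\Phi$ and for $\exists\forall\Phi$, which gives the remaining two bounds. ∎

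**Remark 1.** The cost of model checking thus does not follow the safety-progress hierarchy. Every guarantee property is a persistence property, yet persistence formulas are exponentially easier to check than guarantee formulas.

## Related Work

Bansal et al. (2023) proved the double-exponential NBA bound for $\forall\Phi$ and EXPSPACE-completeness of model checking $\exists\Phi$. Aminof et al. (2024) extended the latter to reasoning in LTLf+. Our lower bounds reuse their technique of comparing an address with the one at the end of the prefix. Bansal et al. recover small automata by restricting the LTLf formula, whereas we leave it unrestricted and vary the quantifier. Later work on LTLf+ treats MDPs (De Giacomo et al. 2025), synthesis for obligations (De Giacomo et al. 2026), and translation from LTL (Weinhuber et al. 2026).

Closest to Theorems 1 and 2 is the work of Aminof and Kupferman (2006) on applying "infinitely many", "finitely many" and "almost all" prefixes to nondeterministic finite automata. They show that the first operator needs only a quadratic blowup, while the other two need an exponential one. The single-exponential NBA for $\forall\exists$, and hence the upper bound behind Remark 1, already follows from their construction. Theorems 1 and 2 decide the corresponding question over LTLf for every ω-regular operator.

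The inequality $e\preceq eye$ is known from dot-depth one-half (Pin and Weil 1997) and, with equal lengths, from modular predicates (Chaubard, Pin, and Straubing 2006). Lemma 3 adapts the arguments of that theory. Related boundaries appear for leaf languages, where "not exactly one" is also a critical case (Borchert, Kuske, and Stephan 1999), and in the communication complexity of regular languages (Ada 2010). The fact that "the intersection does not have size one" is easy for linear algebra and hard for nondeterminism was used by de Wolf (2003). Our zeroness test follows Schützenberger (1961), Stearns and Hunt (1985), and Tzeng (1996).

## Conclusion

We determined which ω-regular prefix quantifiers over LTLf admit single-exponential Büchi automata, and which monotone or counting quantifiers can be added to guarantee and recurrence formulas without leaving PSPACE. The answers differ, and "exactly once" is a simple requirement whose optimal model checking cannot go through a search of its Büchi automaton.

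Theorem 3 leaves open the complexity for quantifiers that are weakly tolerant but neither tolerant nor counting. Such quantifiers are necessarily non-monotone, and they depend on the order of verdicts or on modular counts.

## Supplement to "Büchi Automata"

### Proof of Lemma 3

Let $h:\Gamma^+\to M$ be the quotient by $\sim$, ordered by $\preceq$, and let $m=|M|$. The sets $h(\Gamma^i)$ are the powers of $h(\Gamma)$ in the finite semigroup of subsets of $M$. So there is $d\ge1$ such that $h(\Gamma^{jd})$ is the same set $M_d$ for all $j\ge1$. By tolerance, $g\preceq gsg$ for all $s\in M_d$ and all idempotent $g\in M_d$.

Divide $x$ into blocks of length $(m+1)d$ and a shorter remainder. Each block has $m+1$ non-empty prefixes of length divisible by $d$. Two of them, say $p$ and $pq$, have the same image. Then $h(p)g=h(p)$, where $g\in M_d$ is the idempotent power of $h(q)$. Call the position $i$ of $x$ just after $p$ the *cut* of the block, and color the block by $(g,h(x[0,i)))$.

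Select the first block $B_1$, and the last block $B_1'$ of the same color. Then select the block $B_2$ following $B_1'$, and the last block $B_2'$ of its color, and continue until no blocks remain. The colors of $B_1,B_2,\dots$ are distinct, so at most $2m^2$ blocks are selected. The certificate consists of the selected blocks and the remainder. It has at most $c=(2m^2+1)(m+1)d$ positions.

Let $x'$ have the length of $x$ and agree with it on the certificate. If there are no blocks, then $x'=x$. Otherwise we show, from left to right, that $x[0,i)\preceq x'[0,i)$ at the cut $i$ of every selected block.

The words agree up to the cut of $B_1$, and between the cuts of $B_r'$ and $B_{r+1}$. So it suffices to pass from the cut $i$ of $B_r$ to the cut $j>i$ of $B_r'$. Let $g$ be the idempotent in their common color. Both blocks are unchanged in $x'$, so right multiplication by $g$ fixes $h(x'[0,i))$ and $h(x'[0,j))$. With $s=h(x'[i,j))\in M_d$, we get

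$$h(x'[0,j))=h(x'[0,i))\,gsg\ \succeq\ h(x'[0,i))\ \succeq\ h(x[0,i))=h(x[0,j)).$$

The last block is selected, so the words agree after the last cut. Hence $x\preceq x'$. ∎

### An encoding for both lower bounds

Fix a perturbation $(e,y)$ and a context $C$, given by $u,z$ and possibly $v$, with $C[e]\in Q$ and $C[eye]\notin Q$. Let $m\geq1$.

Using atoms $\mathit{def}_j$ and $\mathit{alt}_j$ for $j\in[k]$, each letter of a trace carries a *default* and an *alternative* element of $\Gamma$. For an LTLf formula $\chi$, define $\bar\Phi^\chi$ by

$$\Phi_j^\chi=(\neg\chi\wedge\mathsf F(\mathit{last}\wedge\mathit{def}_j))\vee(\chi\wedge\mathsf F(\mathit{last}\wedge\mathit{alt}_j)).$$

The verdict of a prefix is the alternative of its last letter if the prefix satisfies $\chi$, and the default otherwise.

Traces are made of the following blocks. A marker is an atom that holds only at the first letter of the blocks of its kind.

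| Block | Marker | Defaults | Alternatives |
|---|---|---|---|
| header | none | $u$ | $u$ |
| record | $\mathit{rec}$ | $e^{m+2}$ | $e^mye$ |
| separator | $\mathit{sep}$ | $ez$ | $ez$ |
| tail (finite contexts only) | $\mathit{tail}$ | $v$ | $v$ |

The first $m$ letters of a record also spell an *address*, using an atom $\mathit{bit}$. A *round* is a finite sequence of records followed by a separator. If $C$ is periodic, a *frame* is the header followed by infinitely many rounds. If $C$ is finite, it is the header, one round, and infinitely many tails.

Defaults and alternatives differ only inside a record, after its address. So $\chi$ matters only on prefixes that end there. Define

$$\mathit{cur}=\mathit{rec}\wedge\neg\mathsf X\mathsf F\,\mathit{rec},$$
$$\mathit{same}=\mathit{rec}\wedge\bigwedge_{i<m}\big(\mathsf X^i\mathit{bit}\leftrightarrow\mathsf F(\mathit{cur}\wedge\mathsf X^i\mathit{bit})\big).$$

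On such a prefix, $\mathit{cur}$ identifies the start of the current record, and $\mathit{same}$ identifies the starts of all records with the current address. The size of $\mathit{same}$ is $O(m^2)$.

For both choices of $\chi$ below, its truth value is the same on all prefixes ending in a given record after the address. We call the record a *hit* if this value is true.

**Lemma 5.** *A frame without hits satisfies $Q(\bar\Phi^\chi)$. A frame with exactly one hit in each round does not. If $eye$ is idempotent, neither does a frame with at least one hit in each round.*

*Proof.* The verdicts along a record form a word equivalent to $eye$ if it is a hit, and to $e$ otherwise. So those along a round form a word equivalent to $ez$ in the first case, and to $eyez$ in the other two. By Lemma 1, the frame is a model iff $C[e]$, respectively $C[eye]$, is in $Q$. ∎

### Proof of Theorem 2

A *rectangle* is a product $\mathcal X\times\mathcal Y$ of two families of subsets of an $N$-element set. Call it *clean* if it contains no pair $(X,Y)$ with $|X\cap Y|=1$. Kaibel and Weltge (2015, proof of Theorem 1) show that a clean rectangle contains at most $2^N$ of the $3^N$ disjoint pairs.

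Since $Q$ is not tolerant, the encoding above is available. Take

$$\chi=\mathsf F(\mathit{same}\wedge\neg\mathit{cur}\wedge\neg\mathsf F\,\mathit{sep}).$$

A record is a hit iff its address occurred earlier in its round. Let $N=2^m$. For a set $X$ of addresses, let $R_X$ list one record for each member of $X$, and let $Z$ be the separator. The round $R_XR_YZ$ has exactly $|X\cap Y|$ hits.

Consider an NBA for $Q(\bar\Phi^\chi)$ with $s$ states. For states $p,q,r$ and bits $a,b$, define a rectangle $\mathcal X\times\mathcal Y$ as follows:

- $X\in\mathcal X$ iff $R_X$ labels a path from $p$ to $q$ that, if $a=1$, visits an accepting state;
- $Y\in\mathcal Y$ iff $R_YZ$ labels a path from $q$ to $r$ that, if $b=1$, visits an accepting state.

There are at most $4s^3$ such rectangles. Suppose $4s^32^N<3^N$. Then some disjoint pair $(X,Y)$ lies in none of the clean ones.

By Lemma 5, the frame whose rounds all equal $R_XR_YZ$ has an accepting run. On each round, this run determines states $p,q,r$, and bits $a,b$ that record its visits to accepting states. The corresponding rectangle contains $(X,Y)$, so it also contains a pair $(X',Y')$ with $|X'\cap Y'|=1$.

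Replace each round by such an $R_{X'}R_{Y'}Z$, and replace its part of the run by the paths that the rectangle provides. The resulting run is accepting, but the resulting frame has exactly one hit in each round. This contradicts Lemma 5. Hence $s\ge(1.5^N/4)^{1/3}$. ∎

## Supplement to "Reasoning"

### EXPSPACE-hardness

Let $Q$ not be weakly tolerant. Use the encoding above with $eye$ idempotent.

Fix a deterministic Turing machine $\mathcal M$ that decides an EXPSPACE-complete language. We may assume that on input $x$ it uses a circular tape of $2^m$ cells, with $m\ge|x|$ polynomial in $|x|$, and that its head moves right at every step. (A left move is simulated by a sweep that shifts the tape contents.)

Each record now also carries a transition of $\mathcal M$ on its first letter. Atoms $\mathit{rd}_\sigma$ and $\mathit{wr}_\sigma$ give the symbols read and written. Call a trace *well formed* if it is a frame, except that it may end in an infinite round with no separator, and each round satisfies the following.

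1. It has at least one record, and its addresses are $0,1,2,\dots$ modulo $2^m$.
2. Its first transition leaves the initial state. Each later one leaves the state entered by its predecessor.
3. No transition enters the rejecting state. A record is followed by the separator iff its transition enters the accepting state.
4. Exactly those records that precede the second occurrence of address $0$ carry an extra flag. A flagged record reads the initial content of its cell on input $x$.

Every requirement concerns the start of the trace or two consecutive blocks. So, for some $w=O(m)$, well-formedness amounts to a condition $\theta_0$ on the first $w$ letters and a condition $\theta$ on every $w$ consecutive letters. Both are polynomial-size Boolean combinations of formulas $\mathsf X^ip$. For the increment, one says that a bit flips iff all less significant bits are $1$. Put

$$\Theta=(\mathsf X^w\mathit{true}\to\theta_0)\wedge\mathsf G(\mathsf X^w\mathit{true}\to\theta).$$

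All prefixes of a well-formed trace satisfy $\Theta$, and almost all prefixes of any other trace violate it.

A *mismatch* is a record whose read symbol differs from the symbol written by the previous record with the same address in the same round. A round without mismatches follows the computation of $\mathcal M$ on $x$. Thus, if $\mathcal M$ accepts, there is a finite round without mismatches. If $\mathcal M$ rejects, then every round of a well-formed trace, finite or infinite, has a mismatch. Take

$$\chi=\mathsf F\Big(\mathit{same}\wedge\neg\mathsf F\,\mathit{sep}\wedge\bigvee_\sigma\big(\mathit{wr}_\sigma\wedge\mathsf X(\neg\mathit{same}\ \mathsf U\ (\mathit{same}\wedge\neg\mathit{rd}_\sigma))\big)\Big).$$

A record is a hit iff it, or an earlier record with its address in its round, is a mismatch. Consider

$$Q(\bar\Phi^\chi)\wedge\forall\exists\big(\Theta\wedge\mathsf F(\mathit{last}\wedge(\mathit{sep}\vee\mathit{tail}))\big).$$

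This formula is computable in polynomial time, and its second conjunct defines the well-formed traces with no infinite round. If $\mathcal M$ accepts, one of these frames has no hits. If $\mathcal M$ rejects, all of them have a hit in every round. By Lemma 5, the formula is satisfiable iff $\mathcal M$ accepts $x$. This proves the lower bound in Theorem 3(1).

For Corollary 4, take $(e,y)=(1,0)$ and the periodic context with $u=z=\varepsilon$. If $\mathcal M$ accepts, some trace satisfies $\Theta\wedge\Phi_1^\chi$ on all prefixes. If $\mathcal M$ rejects, every well-formed trace has infinitely many hits, because in an infinite round the address of a mismatch recurs forever. So every trace violates $\Theta\wedge\Phi_1^\chi$ infinitely often. Hence each of $\forall(\Theta\wedge\Phi_1^\chi)$ and $\exists\forall(\Theta\wedge\Phi_1^\chi)$ is satisfiable iff $\mathcal M$ accepts $x$. ∎

### Proof of Lemma 4

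We show by induction on $\varphi$ that its truth value on $v^jz$ is constant for $j\ge|\varphi|$. Atoms and Boolean connectives are immediate.

Let $\varphi$ be $\mathsf X\psi$ or $\psi_1\mathsf U\psi_2$, and let $j\ge|\varphi|$. The values of the proper subformulas of $\varphi$ on $v^{j-1}z$ do not depend on $j$. Hence neither do their values at positions $0,\dots,|v|$ of $v^jz$. This settles $\mathsf X\psi$.

For $\psi_1\mathsf U\psi_2$, either the first copy of $v$ decides the formula, in the same way for all these $j$, or $\psi_1\wedge\neg\psi_2$ holds throughout that copy. In the latter case the value on $v^jz$ equals the value on $v^{j-1}z$, for all these $j$. ∎

### Proof of Proposition 3

Encode $(u,v)$ as the word $u\diamond v$, with a new letter $\diamond$. Let $b$ and all counts, and thus $f$, be zero on words not of this form. Call an integer-valued function $g$ on words *linear* if

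$$g(a_1\cdots a_\ell)=\lambda E_{a_1}\cdots E_{a_\ell}\,\mu,$$

where the integer vectors $\lambda,\mu$ and matrices $E_a$ are indexed by bit strings of polynomial length, and their entries are computable from the instance in polynomial time.

Constant functions are linear. So is the number of accepting runs of a finite automaton whose states have polynomially many bits, and whose transitions and initial and final states are recognizable in polynomial time.

**The counts are linear.** For $b$, simulate $\mathcal B$ and remember its state at $\diamond$.

Next, fix a conjunct, a verdict $\gamma$, and $0\le j\le n$. We count the non-empty prefixes $z$ of $v$ such that $uv^jz$ has verdict $\gamma$. A *track* is a component of the state that holds a type, and may move from $s$ to $s'$ on $a$ iff $s=\delta_a(s')$. The automaton guesses and stores types $s_0,\dots,s_j$, and checks the following.

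- On $u$, one track leads from a type $s$ with $\mathrm{out}(s)=\gamma$ to $s_j$.
- On $v$, for each $1\le i\le j$, a track leads from $s_i$ to $s_{i-1}$.
- On $v$, a further track starts in $s_0$. After a guessed non-empty prefix $z$, it has value $\emptyset$ and is switched off.

Once $z$ is chosen, all tracks are determined from right to left, and they force $s_i=\mathrm{tp}(v^iz)$ and $s=\mathrm{tp}(uv^jz)$. So the accepting runs correspond bijectively to the prefixes being counted. The prefixes of $u$ with verdict $\gamma$ are counted in the same way, with a single track that is switched off within $u$.

The function $\eta_\gamma$ is the count for $j=n$. The function $\xi_\gamma$ is the count for $u$ plus the counts for $j<n$.

**The function $f$ is linear.** Sums of linear functions are represented by direct sums of their matrices, and products by Kronecker products. Since the quantifiers are fixed, $f$ is an arithmetic expression of polynomial size in the counts above and in constants. An index of the resulting representation consists of at most one index for each leaf of this expression and one bit for each sum. Its entries are computed by recursion on the expression. So $f$ is linear, with dimension $2^p$ for some polynomially bounded $p$.

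**Testing for zero.** The span of the vectors $\lambda E_{a_1}\cdots E_{a_i}$ with $i\le\ell$ grows strictly with $\ell$ until it becomes stationary. Hence, if $f$ is not identically zero, it is non-zero on a word shorter than $2^p$. Since $f\ge0$, this happens iff, for some $\ell<2^p$,

$$N_\ell=\sum_{|w|=\ell}f(w)=\lambda\Big(\sum_aE_a\Big)^{\ell}\mu\ne0.$$

The integer $N_\ell$ has at most exponentially many bits. If it is non-zero, it therefore has at most exponentially many prime divisors, and is non-zero modulo some number $q$ with polynomially many bits.

Enumerate all such $\ell$ and $q$. Compute each required entry of the matrix power modulo $q$ by recursive squaring, recomputing entries instead of storing them. The recursion has depth $O(p)$, and each level stores a constant number of indices and residues. The whole test thus uses polynomial space. ∎
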